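# How much Bergsma–Dassios sign correlation can independent predictors share?

Claude

*Autonomous unpublished manuscript*

The size of the model retained by Bergsma–Dassios screening is controlled by the sum of the marginal sign correlations $\tau_b^*(X_k,Y)$ (He, Hao, Xu, He and Liu, 2021). We ask how large this sum can be for an arbitrary response, assuming only that all marginal distribution functions are continuous. First, for mutually independent predictors the sum is at most one, with equality only when the response is a monotone function of a single predictor. This fails under pairwise independence, with ties, and for the normalized Blum–Kiefer–Rosenblatt coefficient. Second, when the predictors are independent and uniformly weak, the sharp limiting bound drops to $9\sqrt3/\pi^3\approx0.5028$. This constant determines the asymptotic worst-case size of the screened model. Third, $\tau_b^*$ never exceeds $23/21$ times Chatterjee's correlation, which yields an eigenvalue bound for dependent predictors.

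**Keywords and phrases:** Bergsma–Dassios sign correlation, Bessel inequality, Chatterjee's correlation, Feature screening, Model size.

## 1. INTRODUCTION

When predictors far outnumber observations, it is common to rank them by marginal association with the response and keep the leading ones. Such a procedure is useful only if the retained set is small. For Pearson's correlation this follows from Bessel's inequality: the squared correlations of a response with uncorrelated predictors add up to at most one.

Fan and Lv (2008) introduced sure independence screening for linear models. Fan and Song (2010) bounded the selected model size in generalized linear models through the largest eigenvalue of the predictor covariance matrix. Fan, Feng and Song (2011) did the same for additive models, using the covariance of a spline basis. Li, Peng, Zhang and Zhu (2012) obtained an eigenvalue bound for Kendall's $\tau$ in transformation regression models. He, Hao, Xu, He and Liu (2021) replaced Kendall's $\tau$ by the sign correlation $\tau_b^*$ of Bergsma and Dassios (2014).

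Much is known about $\tau_b^*$ for one pair of variables. Yanagimoto (1970) and Drton, Han and Shi (2020) related it to the Hoeffding and Blum–Kiefer–Rosenblatt functionals. Grünewald and Huang (2026) and Bergsma and Dassios (2026) proved that it characterizes independence for every bivariate law, and gave lower bounds for it. Ansari and Rockel (2025) and Rockel (2026) compared the correlation of Chatterjee (2021) with those of Spearman and Kendall. We know of no result that bounds the sign correlations of one response with many predictors jointly.

This gap matters for the procedure of He et al. (2021). Their Theorem 3 bounds the model size at threshold $cn^{-\kappa}$ by $O(n^\kappa\sum_k\omega_k)$, where $\omega_k=\tau_b^*(X_k,Y)$, but the sum itself is not estimated. For continuous margins we give three answers, none of which needs a regression model or a moment condition. First, $\sum_k\omega_k\le1$ for mutually independent predictors. Unlike Bessel's inequality, this is not a consequence of orthogonality, since it fails for pairwise independent predictors. Second, many weak independent predictors can share only about half of that total, and we find the exact constant. Third, under arbitrary dependence the sum is at most $23/21$ times a largest nonlinear eigenvalue.

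Section 2 states the results, and Section 3 gives examples on their sharpness. The proofs are in the Appendix.

## 2. METHOD

### 2.1 Preliminary: sign correlation and Chatterjee's correlation

Let $(X^{(i)},Y^{(i)})$ be independent copies of $(X,Y)$, and let
$$a(z_1,\dots,z_4)=\operatorname{sign}(|z_1-z_2|+|z_3-z_4|-|z_1-z_3|-|z_2-z_4|).$$
The sign covariance and the sign correlation are
$$\tau^*(X,Y)=\mathbb E\,a(X^{(1)},\dots,X^{(4)})\,a(Y^{(1)},\dots,Y^{(4)}),\qquad \tau_b^*(X,Y)=\frac{\tau^*(X,Y)}{\sqrt{\tau^*(X,X)\tau^*(Y,Y)}}.$$
Their sample versions $\hat\tau^*$ and $\hat\tau_b^*$ are obtained by evaluating them at the empirical distribution.

Suppose that $F_X$ and $F_Y$ are continuous, so that $\tau^*(X,X)=\tau^*(Y,Y)=2/3$. Four distinct numbers split into the two smallest and the two largest. By exchangeability,
$$\tau_b^*(X,Y)=1-\tfrac32P(\text{the } X\text{'s and the } Y\text{'s split the four indices into different pairs}).\tag{1}$$
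Put $U=F_X(X)$, $V=F_Y(Y)$ and $\Delta(u,v)=P(U\le u,V\le v)-uv$. The Hoeffding and Blum–Kiefer–Rosenblatt functionals are $\mathcal D=\mathbb E\Delta(U,V)^2$ and $\mathcal R=\iint\Delta^2$. For continuous margins (Yanagimoto, 1970; Drton et al., 2020, equation (6.1)),
$$\tau_b^*=18\mathcal D+36\mathcal R.\tag{2}$$
Chatterjee's correlation (Dette, Siburg and Stoimenov, 2013; Chatterjee, 2021) is
$$\xi(X,Y)=6\int_0^1\operatorname{Var}\{P(V\le v\mid U)\}\,dv.$$

### 2.2 The total sign correlation and the model size

Let $Y$ be the response and $X_1,\dots,X_p$ the predictors. Write $\omega_k=\tau_b^*(X_k,Y)$ and $\hat\omega_k=\hat\tau_b^*(X_k,Y)$. From $n$ independent observations, the screening procedure selects
$$\hat D^*=\{k:\hat\omega_k\ge cn^{-\kappa}\}.$$
We use two conditions.

**(C1)** The distribution functions of $Y$ and of each $X_k$ are continuous.

**(C2)** $X_1,\dots,X_p$ are mutually independent.

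No joint density is required, and the dependence of $Y$ on the predictors is unrestricted.

**Theorem 1 (Unit Total).** *Under (C1) and (C2),*
$$\sum_{k=1}^p\omega_k\le1.$$
*Equality holds if and only if, for some $j$, either $F_Y(Y)=F_{X_j}(X_j)$ almost surely or $F_Y(Y)=1-F_{X_j}(X_j)$ almost surely.*

The marginal utilities of independent predictors can therefore be read as shares of one unit, like squared Pearson correlations.

Screening is mostly concerned with small utilities, for which more can be said. Over all $p$ and all laws satisfying (C1) and (C2), define
$$\mathcal S(\eta)=\sup\Big\{\sum_k\omega_k:\ \max_k\omega_k\le\eta\Big\},\qquad \mathcal N(\eta)=\sup\#\{k:\omega_k\ge\eta\}.$$

**Theorem 2 (Weak Predictors).** *Let $\gamma=9\sqrt3/\pi^3$. As $\eta\downarrow0$,*
$$\mathcal S(\eta)\to\gamma\qquad\text{and}\qquad\eta\,\mathcal N(\eta)\to\gamma.$$

Next we drop (C2). Let $\Lambda$ be the smallest constant such that
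$$\operatorname{Var}\sum_kf_k(X_k)\le\Lambda\sum_k\operatorname{Var}f_k(X_k)$$
for all square-integrable $f_k(X_k)$. For pairwise independent predictors, $\Lambda=1$. If the predictors have a Gaussian copula with correlation matrix $\Sigma$, then $\Lambda=\lambda_{\max}(\Sigma)$ (Guo and Zhang, 2022).

**Theorem 3 (Dependent Predictors).** *Under (C1), $\omega_k\le\frac{23}{21}\xi(X_k,Y)$ for every $k$, and*
$$\sum_{k=1}^p\omega_k\le\frac{23}{21}\Lambda.$$

Example 2 shows that $23/21$ cannot be replaced by $1$ in either inequality. We do not determine the best constants here.

**Theorem 4 (Worst-Case Model Size).** *Fix $c>0$, $0<\kappa<1/2$ and $0<\varepsilon<\gamma$. Let $p$ and the law vary with $n$, subject to (C1) and $\log p=o(n^{1-2\kappa})$. Then*
$$P\{|\hat D^*|\le(\tfrac{23}{21}+\varepsilon)\Lambda n^\kappa/c\}\to1.$$
*If (C2) also holds, then*
$$P\{|\hat D^*|\le(\gamma+\varepsilon)n^\kappa/c\}\to1.$$
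*Moreover, some sequence of laws satisfying all these conditions has $P\{|\hat D^*|\ge(\gamma-\varepsilon)n^\kappa/c\}\to1$.*

Unlike the bound of He et al. (2021), these bounds do not depend on the relation between the response and the predictors.

## 3. EXAMPLES

**Example 1.** Let $X_1,\dots,X_p$ be independent and uniform on $[0,1]$, and let
$$Y=\sqrt{2/p}\,\sum_{k=1}^p\cos(\pi X_k).$$
All the $\omega_k$ are equal, and Appendix C shows that $p\,\omega_1\to\gamma$. This model attains the limits in Theorems 2 and 4.

**Example 2.** Pairwise independence does not suffice in Theorem 1. Let $U,Z$ be independent and uniform on $[0,1]$. Put $Y=U$ if $U>\delta$, and $Y=\delta Z$ otherwise.

The two splits in (1) can differ only if at least three observations have $U\le\delta$. In that case they differ with probability $2/3$. Hence
$$\tau_b^*(U,Y)=1-4\delta^3+3\delta^4,\qquad\text{whereas}\qquad\xi(U,Y)=1-\delta^2.$$
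At $\delta=1/6$ the ratio of these is $85/84>1$.

Now let $X$ be uniform and independent of $U$. Let $\Delta_0$ be the function $\Delta$ of the conditional law of $(X,Z)$ given $U\le\delta$. The pair $(X,Y)$ has $\Delta(u,v)=\delta\Delta_0(u,v/\delta)$ for $v\le\delta$, and $\Delta(u,v)=0$ otherwise. Its functionals $\mathcal D$ and $\mathcal R$ are therefore $\delta^3$ times those of the conditional law.

Take $\delta=1/16$. Let $h_1,\dots,h_{16}$ be the Walsh functions that are constant on the dyadic intervals of length $1/16$. They are orthogonal, take values $\pm1$, and equal $1$ on the first interval. With further independent uniform variables $W_k$, set
$$X_k=\tfrac12\{1+\operatorname{sign}(Z-\tfrac12)\,h_k(U)\,W_k\}.$$
The signs $\operatorname{sign}(Z-\frac12)h_k(U)$ are symmetric and uncorrelated, and each is independent of $U$. Thus $U,X_1,\dots,X_{16}$ are pairwise independent.

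For each $X_k$ we have $\Delta_0(u,v)=\min(u,1-u)\min(v,1-v)$, which gives $\mathcal D=\mathcal R=\delta^3/144$. By (2), the seventeen sign correlations add up to
$$1-4\delta^3+3\delta^4+16\cdot\tfrac38\delta^3=1+\tfrac{35}{65536}.$$

**Example 3.** Theorem 1 fails for $90\mathcal R$, the Blum–Kiefer–Rosenblatt coefficient normalized to have maximum one. Use the response of Example 2, with the independent predictors $U$ and $Z$. The scaling above gives $90\mathcal R(Z,Y)=\delta^3$. Outside $[0,\delta]^2$, the function $\Delta$ of $(U,Y)$ equals that of $(U,U)$, so $90\mathcal R(U,Y)\ge1-15\delta^4$. The sum exceeds one when $\delta<1/15$.

**Example 4.** Condition (C1) cannot be dropped from Theorem 1. Let $X_1,X_2$ be independent Bernoulli$(1/2)$ variables and $Y=\max(X_1,2X_2)$. Enumeration gives
$$\tau^*(X_k,X_k)=\tfrac14,\quad\tau^*(Y,Y)=\tfrac{21}{64},\quad\tau^*(X_1,Y)=\tfrac3{64},\quad\tau^*(X_2,Y)=\tfrac14.$$
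Hence $\omega_1+\omega_2=19/(4\sqrt{21})>1$.

## APPENDIX A. SOME LEMMAS

The first lemma collects published facts. Part (i) is due to Ball (1986), and part (ii) to Latała and Oleszkiewicz (1995). Part (iii) combines the theorems of Wintner and Khinchin on symmetric unimodal laws; see Dharmadhikari and Joag-Dev (1988, Chapter 1).

**Lemma 1.** *Let $T_1,\dots,T_p$ be independent and uniform on $[-1,1]$, and let $S=\sum_k\alpha_kT_k$ with $\sum_k\alpha_k^2=1$.*

*(i) The density of $S$ is at most $1/\sqrt2$.*

*(ii) $\mathbb E|S|$ is Schur-convex in $(\alpha_1^2,\dots,\alpha_p^2)$. In particular, $\max_k\alpha_k^2\le1/2$ implies $\mathbb E|S|\le\mathbb E|T_1+T_2|/\sqrt2=\sqrt2/3$.*

*(iii) $S$ has the law of $RT_1$ for some $R\ge0$ independent of $T_1$.*

**Lemma 2.** *Let $S$ be as in Lemma 1, let $A$ be an event of probability $v\le1/2$, and put $\Gamma=|\mathbb E\{SI(A)\}|$. Then*
$$\Gamma^2\le\frac{4v}{27}\qquad\text{and}\qquad\Gamma^2\le\frac{16\,v^{3/2}}{25\sqrt3}.$$
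*If $\max_k\alpha_k^2\le1/2$, then also $\Gamma\le\frac{\sqrt2}{6}(1-\frac34w^2)$, where $w=1-2v$.*

*Proof.* Since $S$ is symmetric, $\Gamma\le tv+\mathbb E(S-t)_+$ for every $t\ge0$. In Lemma 1(iii) we have $\mathbb ER^2=1$. Also $\mathbb ER^4=5\mathbb ES^4\le15(\mathbb ES^2)^2=5/3$.

On $[0,1]$ we have $z(1-z)^2\le4/27$ and $z^3(1-z)^2\le108/3125$. Taking $z=t/R$ gives
$$\mathbb E(S-t)_+=\mathbb E\frac{(R-t)_+^2}{4R}\le\min\Big\{\frac1{27t},\frac9{625t^3}\Big\}.$$
Minimizing over $t$ yields the first two bounds.

If $\max_k\alpha_k^2\le1/2$, Lemma 1(i) and (ii) give
$$\mathbb E(S-t)_+=\tfrac12\mathbb E|S|-\int_0^tP(S>z)\,dz\le\frac{\sqrt2}6-\frac t2+\frac{t^2}{2\sqrt2}.$$
Take $t=w/\sqrt2$. ∎

For the remaining lemmas, $(U,V)$ has uniform margins. Write
$$A_v=\{V\le v\},\qquad m=v(1-v),\qquad q=\max(v,1-v),\qquad w=|2v-1|.$$
Let $G_v(u)=P(A_v\mid U=u)$ and $H_v(u)=P(U\le u\mid V=v)$ be regular conditional versions. The function $\Delta$ is 1-Lipschitz in each variable and vanishes on the boundary of the unit square. Almost everywhere, $\Delta_u=G_v(u)-v$ and $\Delta_v=H_v(u)-u$.

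With $U'$ an independent copy of $U$, define
$$d(v)=\int\Delta(u,v)^2\,dH_v(u),\qquad r(v)=\int\Delta(u,v)^2\,du,$$
$$s(v)=\operatorname{Var}G_v(U),\qquad g(v)=\tfrac12\mathbb E|G_v(U)-G_v(U')|.$$
Then $\tau_b^*=18\int(d+2r)$ and $\xi=6\int s$. The quantity $6\int g$ is the rearranged Spearman correlation of Strothmann, Dette and Siburg (2024).

Order the points of $[0,1]$ by their value of $G_v$, breaking ties by position. Let $(1+T)/2$ be the measure of the set of points preceding $U$. Then $T$ is a function of $U$ and is uniform on $[-1,1]$. Symmetrizing in $U$ and $U'$ gives
$$\mathbb E\{TI(A_v)\}=g(v).\tag{A.1}$$

**Lemma 3.** *For every $v$,*
$$\sup_u\Delta(u,v)^2\le\min(g^2,s/4),\qquad r\le\min(g^2/3,s/\pi^2).$$
*Consequently $18(d+2r)\le\min(30g^2,\frac{49}6s)$.*

*Proof.* The bounds involving $s$ are the Cauchy–Schwarz and Wirtinger inequalities, and $18/4+36/\pi^2<49/6$.

Let $B\subset[0,1]$ have measure $b\in(0,1)$, and put $L(u)=\int_0^u(I_B-b)$. This function vanishes at $0$ and $1$, and its slope lies in $[-b,1-b]$. If $|L|$ exceeds $z>0$ somewhere, then rising to height $z$ and returning to zero occupies a set of measure at least $z/b+z/(1-b)$. Thus
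$$\big|\{|L|>z\}\big|\le\Big(1-\frac z{b(1-b)}\Big)_+.$$
It follows that $\|L\|_\infty\le b(1-b)$ and $\|L\|_2\le b(1-b)/\sqrt3$.

Apply this to the sets $B_t=\{G_v>t\}$. Since $G_v-v=\int_0^1(I_{B_t}-|B_t|)\,dt$ and $g=\int_0^1|B_t|(1-|B_t|)\,dt$, Minkowski's inequality gives the bounds involving $g$. ∎

**Lemma 4.** *We have*
$$\tau_b^*\le\int_0^1\Big\{\frac{9g^2}{2q^2}+\Big(12q-\frac3q\Big)g\Big\}dv.$$

*Proof.* Fix $u$ and $v$, and write $\bar v=1-v$ and $\Delta(t)=\Delta(t,v)$. Let $W_1,W_2,W_3$ be independent and uniform. Split $u,W_1,W_2,W_3$ into the two smallest and the two largest, and let $e_i$ indicate that $W_i$ is paired with $u$. Set
$$\pi_i=G_v(W_i)\prod_{l\ne i}\{1-G_v(W_l)\},\qquad K=\mathbb E(e_1\pi_1).$$
We have $\sum_ie_i=1$, $\mathbb E\pi_1=v\bar v^2$ and $\pi_1-\pi_2=\{G_v(W_1)-G_v(W_2)\}\{1-G_v(W_3)\}$. By exchangeability,
$$3K-v\bar v^2=\mathbb E\{(e_1-e_2)(\pi_1-\pi_2)\}\le2\bar vg.\tag{A.2}$$

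We now compute $K$. Let $C(t)=\int_0^tG_v=vt+\Delta(t)$ and $L(t)=t-C(t)$. Condition on $\min(W_2,W_3)$ when $u$ is in the lower pair, and on $\max(W_2,W_3)$ otherwise. This gives
$$K=2\int_u^1C(\bar v-L)\,dL+2\int_0^u(v-C)L\,dL=2\int_u^1\Delta\,dL+\int_0^1L^2\,dC,$$
where we used $C(\bar v-L)-(v-C)L=\Delta$. Integration by parts yields
$$2\int_u^1\Delta\,dL=\Delta(u)^2+2\bar v\int_u^1\Delta\,dt,\qquad\int_0^1L^2\,dC=\frac{v\bar v^2}3+r-2\bar v\int_0^1t\Delta\,dt.$$
Hence (A.2) becomes
$$\Delta(u)^2+r+2\bar v\int_0^1\Delta(t)\{I(u\le t)-t\}\,dt\le\tfrac23\bar vg.$$

Integrate this with respect to $dH_v(u)$. Since $r$ is Lipschitz with $r'=2\int\Delta\Delta_v\,dt$, we obtain $d+r+\bar vr'\le\frac23\bar vg$ almost everywhere. Replacing $V$ by $1-V$ gives $d+r-vr'\le\frac23vg$. Using the first inequality for $v<1/2$ and the second for $v>1/2$,
$$d+r-qq'r'\le\tfrac23qg.$$

Multiply by $\theta=1-1/(4q^2)\ge0$ and integrate. The function $\theta qq'$ is Lipschitz, because $\theta$ vanishes at $v=1/2$, and its derivative is $2-\theta$. Also $r(0)=r(1)=0$. Therefore
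$$\int(\theta d+2r)\le\tfrac23\int\theta qg.$$
By Lemma 3, $\int(1-\theta)d\le\int g^2/(4q^2)$. Add the two inequalities and multiply by 18. ∎

The next proof uses the classical device of completing a square through a Riccati equation.

**Lemma 5.** *We have $\tau_b^*\le\frac{46}7\int_0^1s(v)\,dv$.*

*Proof.* Put $\beta=63/46$ and $\nu=\beta+\beta^2/4$. The equation $\psi''-\beta z\psi'+\nu\psi=0$ has the entire solution $\psi(z)=\sum_jb_jz^{2j}$, where
$$b_0=1,\qquad b_{j+1}=\frac{2j\beta-\nu}{(2j+2)(2j+1)}\,b_j.$$
The recursion gives $|b_1|<0.9193$, $|b_2|<0.0691$ and $|b_3|<0.0084$. For $j\ge3$ it gives $|b_{j+1}/b_j|<\beta/(2j+3)<1/6$. Thus $\sum_{j\ge1}|b_j|<0.9985$, and $\psi>0$ on $[-1,1]$.

With $z=2u-1$, the function $\ell(u)=2\psi'(z)/\psi(z)$ is smooth on $[0,1]$ and satisfies
$$\ell'+\ell^2-2\beta z\ell+\beta^2=-4\beta.\tag{A.3}$$

Let $e=2H_v(u)-1\in[-1,1]$. Integration by parts in $u$ gives $d=-\int e\Delta\Delta_u\,du$, so
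$$\tau_b^*=\iint(36\Delta^2-18e\Delta\Delta_u).$$
Since $e-z=2\Delta_v$ and $\Delta$ vanishes on the boundary,
$$\iint\ell\,(e-z)\Delta^2=0,\qquad-2\iint\ell\Delta\Delta_u=\iint\ell'\Delta^2.$$
These identities, $e^2\le1$ and (A.3) imply
$$\begin{aligned}0&\le\iint\{\Delta_u+(\beta e-\ell)\Delta\}^2\\&\le\iint\{\Delta_u^2+2\beta e\Delta\Delta_u+(\ell'+\ell^2-2\beta z\ell+\beta^2)\Delta^2\}=\int s-\frac\beta9\tau_b^*.\end{aligned}$$
Finally, $9/\beta=46/7$. ∎

Part (i) of the last lemma is an integrated form of the condition of Lorentz (1949) on the sections of a set in a product space.

**Lemma 6.** *Let $Z$ be a random vector independent of $U$, and put $y(v)=\operatorname{Var}P(A_v\mid Z)$.*

*(i) $g+y\le m$ for all $v$.*

*(ii) If $y(v_0)>1/6$ for some $v_0$, then $y(v)\ge(1-2w)/18$ for all $v\in[1/3,2/3]$.*

*Proof.* Write $Q_v=P(A_v\mid Z)$, which is independent of the variable $T$ in (A.1). Then
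$$g+2(y+v^2)-v=\mathbb E\{(T+2Q_v-1)I(A_v)\}\le\mathbb E(T+2Q_v-1)_+=\mathbb EQ_v^2=y+v^2.$$
This proves (i).

If $v_0\le v$, then $\mathbb EQ_{v_0}^2\le\mathbb EQ_{v_0}Q_v$. Hence
$$y(v_0)\le v_0(v-v_0)+\sqrt{y(v_0)y(v)}\le q^2/4+\sqrt{y(v_0)y(v)}.$$
Passing to complements gives the same final bound when $v_0>v$. For $q\le2/3$ and $y(v_0)>1/6$, it follows that
$$y(v)\ge6\Big(\frac16-\frac{q^2}4\Big)^2=\frac16-\frac{2q}9+\frac{q(3q-2)^2(3q+4)}{72}\ge\frac{1-2w}{18}.\qquad∎$$

## APPENDIX B. PROOF OF THEOREM 1

We distinguish two cases according to whether one predictor dominates, in the spirit of Friedgut, Kalai and Naor (2002).

Let $U_k=F_{X_k}(X_k)$, and attach the subscript $k$ to the quantities of Appendix A for the pair $(U_k,V)$. Put $y_j(v)=\operatorname{Var}P(A_v\mid U_k,\ k\ne j)$. Orthogonality and Lemma 6(i) give
$$\sum_{k\ne j}s_k\le y_j\le m-g_j.\tag{B.1}$$

**Case 1: for some $j$, $y_j(v)\le1/6$ for all $v$.** Average the bound $\omega_j\le30\int g_j^2$ of Lemma 3 and the bound of Lemma 4, with weights $1/7$ and $6/7$. This gives $\omega_j\le\int\Omega_v(g_j)\,dv$, where
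$$\Omega_v(z)=\frac17\Big\{\Big(30+\frac{27}{q^2}\Big)z^2+\Big(72q-\frac{18}q\Big)z\Big\}.$$
Both bounds equal one when $g_j=m$, by direct integration, so $\int\Omega_v(m)\,dv=1$. Since $\Omega_v$ is increasing on $[0,\infty)$, (B.1) gives
$$1-\omega_j\ge\int\{\Omega_v(m)-\Omega_v(m-y_j)\}\,dv=\frac17\int y_jB\,dv,$$
where
$$B=\Big(30+\frac{27}{q^2}\Big)(2m-y_j)+72q-\frac{18}q,\qquad m=q(1-q).$$

For $1/2<q\le4/5$, the bound $y_j\le1/6$ gives
$$B-46\ge\frac3{2q^2}(2q-1)^2(12q-10q^2-3)>0.$$
For $q\ge4/5$, the bound $y_j\le m$ gives
$$B-46\ge102q-30q^2+9/q-73>0,$$
because this expression is increasing on $[4/5,1]$ and equals $0.65$ at $4/5$.

By (B.1) and Lemma 5,
$$1-\omega_j\ge\frac{46}7\int y_j\ge\frac{46}7\sum_{k\ne j}\int s_k\ge\sum_{k\ne j}\omega_k.\tag{B.2}$$
The first inequality is strict unless $y_j=0$ almost everywhere.

**Case 2: every $y_j$ exceeds $1/6$ somewhere.** We show that $\sum_k\omega_k<0.997$. Put
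$$F(v)=18\sum_k(d_k+2r_k),\qquad\Gamma(v)=\Big(\sum_kg_k^2\Big)^{1/2}.$$
Then $\sum_k\omega_k=\int F$, and $F\le30\Gamma^2$ by Lemma 3.

Fix $v$ with $\Gamma(v)>0$. The variables $T_k$ of (A.1) are independent by (C2), and $S=\sum_k(g_k/\Gamma)T_k$ satisfies $\mathbb E\{SI(A_v)\}=\Gamma$. So Lemma 2 applies, with $A_v$ replaced by its complement if $v>1/2$.

We claim that
$$F(v)\le60t^2\quad\text{for }v\in[\tfrac13,\tfrac23],\qquad\text{where }t=\tfrac16(1-\tfrac34w^2).\tag{B.3}$$
Choose $j$ to maximize $g_j(v)$.

Suppose first that $g_j\le t$. Either $\Gamma^2\le2g_j^2\le2t^2$, or all the squared coefficients of $S$ are below $1/2$. In the latter case Lemma 2 also gives $\Gamma^2\le2t^2$. Thus (B.3) holds.

Suppose next that $g_j>t$. Lemma 3 and (B.1) give
$$F\le\phi(g_j),\qquad\phi(z)=30z^2+\tfrac{49}6(m-z).$$
By Lemma 6, $g_j\le z_+:=m-(1-2w)/18$. As $\phi$ is convex, it suffices to bound $\phi(t)$ and $\phi(z_+)$.

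Since $m=(1-w^2)/4$, we have $m-t=t-1/12\le3t^2$, and so $\phi(t)\le60t^2$. At the other endpoint, for $0\le w\le1/3$,
$$\begin{aligned}432\{60t^2-\phi(z_+)\}&=34-168w+20w^2+720w^3-405w^4\\&\ge34-168w+20w^2+585w^3\\&\ge0.61+1.95w>0.\end{aligned}$$
The last line uses the tangent bounds $w^2\ge0.6w-0.09$ and $w^3\ge0.27w-0.054$. This proves (B.3).

Outside $[1/3,2/3]$ we use the first two bounds of Lemma 2. Altogether,
$$\begin{aligned}\sum_k\omega_k&\le\frac53\int_0^{1/3}\Big(1-\frac34w^2\Big)^2dw+60\int_{1/6}^{1/3}\frac{4v}{27}\,dv+60\int_0^{1/6}\frac{16v^{3/2}}{25\sqrt3}\,dv\\&=\frac{227}{432}+\frac{10}{27}+\frac{32}{225\sqrt2}<0.997.\end{aligned}$$

**Equality.** If the sum equals one, Case 1 applies and $y_j=0$ almost everywhere. Then $\omega_k=0$ for $k\ne j$, and $\omega_j=1$.

We have $d_j\le m^2$, $r_j\le m^2/3$ and $30\int m^2=1$. So for almost every $v$ there is a $u$ with $|\Delta_j(u,v)|=m$. By the Fréchet bounds, $A_v$ then coincides almost surely with $\{U_j\le v\}$ or with $\{U_j\ge1-v\}$. The events $A_v$ are nested, so the same alternative holds for all these $v\in(0,1)$. Hence $V=U_j$ or $V=1-U_j$ almost surely.

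Conversely, either identity gives $\omega_j=1$ and, by (C2), $\omega_k=0$ for $k\ne j$. ∎

## APPENDIX C. PROOF OF THEOREM 2

Consider any sequence of laws satisfying (C1) and (C2) with $\max_k\omega_k\to0$. Since $\omega_k\ge36\iint\Delta_k^2$ and the $\Delta_k$ are uniformly Lipschitz, $\delta:=\max_k\|\Delta_k\|_\infty\to0$. Put $\rho(v)=\sum_kr_k(v)$.

We first show that
$$\sum_k\omega_k=54\int\rho+o(1).\tag{C.1}$$
For any event $E$, the Cauchy–Schwarz inequality and orthogonality give
$$\sum_k\sup_u\operatorname{Cov}\{I(E),I(U_k\le u)\}^2\le\tfrac14\operatorname{Var}I(E).$$
Fix an integer $M\ge1$ and let $[v]=\lceil Mv\rceil/M$. Taking $E=A_v$ and $E=A_{[v]}\setminus A_v$, we get
$$\sum_k\sup_u\Delta_k(u,v)^2\le\frac1{16},\qquad\sum_k\sup_u|\Delta_k(u,v)-\Delta_k(u,[v])|^2\le\frac1{4M}.$$
Consequently $\sum_k\sup_u|\Delta_k(u,v)^2-\Delta_k(u,[v])^2|\le1/(4\sqrt M)$.

For fixed $v$, the variable $Z_v=\sum_k\{\Delta_k(U_k,v)^2-r_k(v)\}$ is a sum of independent centered terms, with variance at most $\delta^2/16$. Therefore
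$$\Big|\sum_k\int(d_k-r_k)\Big|\le\frac1{2\sqrt M}+\sum_{i=1}^M\mathbb E|Z_{i/M}|\le\frac1{2\sqrt M}+\frac{M\delta}4.$$
Letting $\delta\to0$ and then $M\to\infty$ proves (C.1).

Next we bound $\rho$, adapting the proof of the $2/\pi$ theorem for Boolean functions (O'Donnell, 2014, Section 5.4). Let $J(v)=\varphi(\Phi^{-1}(v))$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function.

Fix $v\in(0,1)$. Let $h_k$ be the function on $[0,1]$ with mean zero and derivative $-\Delta_k(\cdot,v)$. Then
$$|h_k|\le\delta,\qquad\mathbb E\{h_k(U_k)I(A_v)\}=r_k,\qquad\operatorname{Var}h_k(U_k)\le r_k/\pi^2,$$
the last by the Poincaré inequality on $[0,1]$. Put $\Psi=\sum_kh_k(U_k)$, and take any subsequence along which $\rho(v)\to\rho_0$ and $\operatorname{Var}\Psi\to\sigma^2$. Then $\sigma^2\le\rho_0/\pi^2$.

By Lindeberg's theorem, $\Psi$ converges in law to $N(0,\sigma^2)$, and its second moments are bounded. Take $t=\sigma\Phi^{-1}(1-v)$ in the inequality $\rho(v)\le tv+\mathbb E(\Psi-t)_+$. In the limit this gives $\rho_0\le\sigma J(v)$, and hence $\rho_0\le J(v)^2/\pi^2$.

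Since $\rho\le1/16$, the reverse Fatou lemma and (C.1) give
$$\limsup\sum_k\omega_k\le\frac{54}{\pi^2}\int_0^1J^2=\frac{54}{\pi^2}\cdot\frac1{2\pi\sqrt3}=\gamma.$$

In Example 1, symmetry and Theorem 1 give $\omega_k\le1/p$, so (C.1) applies. Project $\Delta_k(\cdot,v)$ onto $\sqrt2\sin\pi u$ and integrate by parts. This yields
$$\rho(v)\ge\frac1{\pi^2}\sum_k\big[\mathbb E\{\sqrt2\cos(\pi X_k)I(A_v)\}\big]^2=\frac{[\mathbb E\{YI(A_v)\}]^2}{\pi^2}\to\frac{J(v)^2}{\pi^2},$$
by the central limit theorem and uniform integrability. Fatou's lemma now shows that $p\,\omega_1\to\gamma$. Hence $\mathcal S(\eta)\to\gamma$ and $\liminf\eta\mathcal N(\eta)\ge\gamma$.

Finally, fix $\eta_0>0$. By Theorem 1, at most $1/\eta_0$ predictors have $\omega_k>\eta_0$. The remaining predictors still satisfy (C1) and (C2), so
$$\mathcal N(\eta)\le1/\eta_0+\mathcal S(\eta_0)/\eta.$$
Multiply by $\eta$, let $\eta\to0$, and then let $\eta_0\to0$. ∎

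## APPENDIX D. PROOF OF THEOREM 3

The first assertion is Lemma 5, since $\xi=6\int s$. For the second, put $f_k=P(A_v\mid X_k)$. Then
$$\sum_ks_k=\operatorname{Cov}\Big\{I(A_v),\sum_kf_k\Big\}\le\Big(m\Lambda\sum_ks_k\Big)^{1/2}.$$
Thus $\sum_ks_k\le\Lambda m$. Integrate, use $\int m=1/6$, and apply Lemma 5. ∎

## APPENDIX E. PROOF OF THEOREM 4

The statistic $\hat\tau^*(X_k,Y)$ is a V-statistic of order four whose kernel is bounded by one. Its bias is at most $12/n$, and changing one observation changes it by at most $8/n$. The inequality of McDiarmid (1989) gives
$$P\{|\hat\tau^*(X_k,Y)-\tau^*(X_k,Y)|>t+12/n\}\le2e^{-nt^2/32}.$$
Under (C1) there are almost surely no ties, so $\hat\tau^*(X_k,X_k)$ and $\hat\tau^*(Y,Y)$ lie within $6/n$ of $2/3$. A union bound shows that $\max_k|\hat\omega_k-\omega_k|=o_P(n^{-\kappa})$.

For each fixed $\zeta\in(0,c)$, it follows that with probability tending to one,
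$$\{k:\omega_k\ge(c+\zeta)n^{-\kappa}\}\subseteq\hat D^*\subseteq\{k:\omega_k\ge(c-\zeta)n^{-\kappa}\}.$$
The $\omega_k$ are nonnegative by (2). Taking $\zeta$ small, the two upper bounds follow from Theorems 3 and 2, respectively.

For the lower bound, use Example 1 with $p=\lceil(\gamma-\varepsilon)n^\kappa/c\rceil$. Then $n^\kappa\omega_1\to c\gamma/(\gamma-\varepsilon)>c$, so all $p$ predictors are retained with probability tending to one. ∎
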